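# ATTACKING COMBINATORIAL BANDITS: BEYOND MAXIMAL SUPERARMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When rewards lie in $[0,1]$, no corruption can make a superarm better than a superarm containing it. The paper *Attacking Combinatorial Bandits: Beyond Bounded Rewards* concludes that non-maximal targets are unattackable, and states that this extends to every learner with logarithmic regret. We show that the extension fails for the standard best-of-both-worlds learner of Zimmert, Luo and Wei. For this learner and any fixed downward-closed family of superarms, we determine exactly which targets can be forced in $T-o(T)$ rounds. They are the targets from which a bootstrap percolation process reaches every arm. An attacker that knows the learner's algorithm and the horizon, but not the means, forces each of them at cost $O(T^{10/11+\epsilon})$. Every other target resists even an oracle attacker with unlimited budget. Consequently, in this setting containment protects all non-maximal targets if and only if the family is a matroid. On the matchings of a connected graph, it protects only the empty matching. Finally, we give a three-arm instance whose target is attackable, but only at cost $\Omega(T^{1/4})$.

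## 1 INTRODUCTION

In a reward-poisoning attack on a combinatorial multi-armed bandit (CMAB), an attacker edits the learner's feedback so that a target superarm $S^*$ is played almost always. The usual method is to simulate an environment in which $S^*$ is the unique optimum. The learner's regret guarantee then does the rest.

*Attacking Combinatorial Bandits: Beyond Bounded Rewards*, henceforth ACB, classifies instances according to the cost of such attacks. Exactly one case is declared impossible at any cost: rewards are confined to $[0,1]$, and $S^*$ is strictly contained in another superarm (condition C1). The larger superarm then earns at least as much as the target in every round. This does protect CUCB, whose indices are positive. ACB further asserts that its results hold for every learner with $O(\log T)$ regret (its Section 2.2 and footnote 2).

However, a learner acts on its estimates, and unbiased estimates of nonnegative rewards can be negative. An attacker cannot make their expectation negative, but it can influence their variance and choose when to stop inflating it. We determine what this achieves against HYBRID, the algorithm of Zimmert et al. (2019). It was the first general semi-bandit algorithm with both logarithmic stochastic regret and $O(\sqrt T)$ adversarial regret.

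**Original contribution** Our results concern HYBRID, rewards in $[0,1]$, and a fixed downward-closed family of superarms, as $T\to\infty$. We introduce a condition C4 that is stronger than C1, and we prove that it is the exact obstruction.

- If C4 holds, every attack misses the target in a constant fraction of the rounds in expectation (Proposition 3.1).
- If C4 fails, the target can be forced at sublinear cost without knowing the means (Proposition 4.4).
- C1 and C4 agree on all targets exactly when the family is a matroid (Proposition 3.2). Every other downward-closed family therefore has a target that ACB declares safe and that can be attacked.
- Polynomial cost is unavoidable in general (Proposition 3.3).

| Cond. | Verdict of ACB | $\mathbb E[N_{S^*}(T)]$ against HYBRID | $C(T)$ |
|---|---|---|---|
| C1 $\wedge$ $\neg$C4 | not attackable | $T-o(T)$ | $O(T^{10/11+\epsilon})$ always; $\Omega(T^{1/4})$ on one instance |
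| C4 | not attackable | at most $(1-c)T$ | any |

**Table 1:** Non-maximal targets in downward-closed families, with rewards in $[0,1]$.

**Related works** Reward poisoning in stochastic bandits was introduced by Jun et al. (2018) and Liu and Shroff (2019). Besides ACB, the closest work is Balasubramanian et al. (2024), who characterize attackability of CMABs by the sign of a gap. Under C1 that gap is zero, a case they leave out because it depends on how the learner breaks ties. In non-combinatorial bandits, Ma and Zhou (2023) and Zeng et al. (2026) handle ties by promoting the target. This cannot create a gap under C1, since it promotes the superset equally.

We build on several known ideas. The last phase of our attack is the zeroing attack of Rangi et al. (2022), Balasubramanian et al. and ACB. Our potential calculations adapt the stability–penalty analysis of Zimmert et al. For Tsallis-INF, the non-combinatorial relative of HYBRID, cumulative estimates are known to fluctuate on a linear scale (Zhan et al., 2026; see also arXiv:2612.42828). Steering a learner's cumulative rewards along a path appears in Deng et al. (2019). Our paths differ in that they must decrease some coordinates, although all rewards are nonnegative.

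## 2 PRELIMINARIES

### 2.1 COMBINATORIAL FRAMEWORK

There are $m$ basic arms and a family $\mathcal S\subseteq2^{[m]}$ of superarms. Throughout, $\mathcal S$ contains all singletons and is *downward closed*, meaning that subsets of superarms are superarms. Reward vectors $X_t\in[0,1]^m$ are i.i.d. with mean $\boldsymbol\mu$. In round $t$ the learner plays $S_t\in\mathcal S$, earns $\sum_{i\in S_t}X_{i,t}$, and receives a report $\hat X_{i,t}$ for each $i\in S_t$.

We write $S+e=S\cup\{e\}$ and $v(S)=\sum_{i\in S}v_i$. The polytope $P$ is the convex hull of the indicator vectors $\mathbf 1_S$, $S\in\mathcal S$. The symbol $\mathbb E_t$ denotes expectation given the first $t-1$ rounds.

In terms of rewards, HYBRID works as follows. Fix $\gamma\in(0,1]$ and let

$$h(x)=\sqrt x-\gamma(1-x)\ln(1-x),\qquad H(z)=\sum_i h(z_i).$$

Starting from $G_0=0$, in round $t$ it computes

$$y_t=G_{t-1}/\sqrt t,\qquad x_t=\arg\max_{z\in P}\{\langle z,y_t\rangle+H(z)\}.$$

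It draws $S_t$ by any rule satisfying $\mathbb E_t[\mathbf 1_{S_t}]=x_t$, and updates

$$G_t=G_{t-1}+g_t,\qquad g_{i,t}=1-\frac{(1-\hat X_{i,t})\,\mathbb I(i\in S_t)}{x_{i,t}}.\tag{1}$$

Without corruption, its regret is $O(\log T)$ on every instance with a unique optimal superarm (Zimmert et al., 2019, Theorem 1). Our results hold for every $\gamma$ and every sampling rule.

### 2.2 ADVERSARIAL ATTACK FRAMEWORK

After seeing $S_t$ and its rewards, the attacker reports $\hat X_{i,t}=X_{i,t}+A_{i,t}\in[0,1]$. As in ACB, the cost is $C(T)=\sum_t|A_{S_t}|$, where $A_{S_t}=\sum_{i\in S_t}A_{i,t}$. All our results also hold for the larger cost $\sum_t\sum_{i\in S_t}|A_{i,t}|$.

The attacker knows $\mathcal S$, $T$ and the learner's algorithm, so it can compute $G_t$ and $x_t$. It does not know the learner's future random draws. An *oracle* attacker also knows the reward distribution, while a *realistic* attacker does not.

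Let $N_{S^*}(T)$ count the plays of the target. An attack is *successful* if $\mathbb E[N_{S^*}(T)]=T-o(T)$. As in Table 1 of ACB, we account for success and cost separately.

## 3 LIMITS OF ORACLE ATTACK STRATEGIES

We start from the obstruction proposed in ACB and the one that replaces it.

**Condition 3.1** (C1). *Some superarm strictly contains $S^*$.*

**Condition 3.2** (C4). *There is a nonempty $D\subseteq[m]\setminus S^*$ such that $S+e\in\mathcal S$ for every $e\in D$ and every $S\in\mathcal S$ disjoint from $D$.*

Taking $S=S^*$ shows that C4 implies C1. Under C4, no superarm that avoids $D$ can crowd out an arm of $D$. The best arm of $D$ is therefore sampled often enough to keep the noise in its estimate under control.

**Proposition 3.1.** *Suppose that C4 holds and the learner is HYBRID. There is $c>0$, depending only on $m$ and $\gamma$, such that every attack has $\mathbb P(S_t\ne S^*)\ge c$ in every round.*

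Section 4 proves that all remaining targets can be attacked. The next result identifies the families on which this changes nothing.

**Proposition 3.2.** *C1 implies C4 for every target $S^*\in\mathcal S$ if and only if $\mathcal S$ is the family of independent sets of a matroid.*

The smallest non-matroid has maximal superarms $\{1,2\}$ and $\{3\}$. Its target $\{1\}$ satisfies C1 but not C4. This example already rules out logarithmic cost in general.

**Proposition 3.3.** *Take this three-arm family, with $S^*=\{1\}$ and $\boldsymbol\mu=(1/8,1/8,3/4)$. There is $c>0$ such that, for large $T$, every attack on HYBRID with $\mathbb E[C(T)]\le10^{-4}T^{1/4}$ has $\mathbb E[N_{S^*}(T)]\le(1-c)T$.*

## 4 REALISTIC ATTACK STRATEGY

Consider the three-arm example. The attacker first promotes arm 3 as a decoy. Arm 2 is then sampled with probability of order $1/t$, so by Eq. (1) one observation can lower its estimate by order $t$. With constant probability the estimate becomes very negative, and the attacker promotes arm 1. The learner now declines to add arm 2 to arm 1. If the attempt fails, the attacker tries again. It remains to choose decoys in a general family, and to show that the learner's mistake lasts.

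**Choosing the decoys** Say that a set $W$ *blocks* an arm $e\notin W$ if some superarm $I\subseteq W$ has $I+e\notin\mathcal S$. Start from $W=S^*$ and repeatedly add a blocked arm. This is a bootstrap percolation process, of the kind that defines weak saturation (Bollobás, 1968). C1 fails when $S^*$ blocks all other arms at once. The next lemma says that C4 fails when the process eventually reaches them all.

**Lemma 4.1.** *C4 fails if and only if the arms outside $S^*$ can be listed as $e_1,\dots,e_k$ so that, for every $j$, some $I_j\in\mathcal S$ is disjoint from $\{e_1,\dots,e_j\}$ and has $I_j+e_j\notin\mathcal S$.*

For the rest of this section, assume that C4 fails and fix such a list. Put

$$M=m+1,\qquad \Lambda=3+\sum_{j=1}^k(2M^j-M^{j-1}+1),\qquad \lambda=224m^4\Lambda.$$

**Steering the estimates** An *attempt of scale $n$* occupies rounds $n+1,\dots,\Lambda n$ and requires $\|G_n\|_\infty\le n$. It follows a piecewise linear path $w:[1,\Lambda]\to\mathbb R^m$. On $[1,3]$ the path moves linearly from $G_n/n$ to the all-ones vector. Then, for $j=1,\dots,k$, it makes three moves at unit speed, keeping all other coordinates fixed:

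1. Raise the coordinates in $I_j$ from $M^{j-1}$ to $M^j$.
2. Lower coordinate $e_j$ from $M^{j-1}$ to $-1$.
3. Raise the coordinates outside $I_j\cup\{e_1,\dots,e_j\}$ from $M^{j-1}$ to $M^j$. If there are none, wait for the same length of time.

The path ends at $M^k$ on $S^*$ and at $-1$ elsewhere. With $r_t=n\,w(t/n)$, the attacker reports

$$\hat X_{i,t}=\begin{cases}1&\text{if }G_{i,t-1}\le r_{i,t-1},\\ 1-\min\{1,\,2nx_{i,t}/\lambda\}&\text{otherwise.}\end{cases}\tag{2}$$

The attempt *succeeds* if $G_{i,\Lambda n}\ge n/2$ for all $i\in S^*$ and $G_{e,\Lambda n}\le-n/2$ for all $e\notin S^*$.

**Lemma 4.2.** *Every attempt ends with $\|G_{\Lambda n}\|_\infty\le\Lambda n$. There is $p>0$ such that, for large $n$, it succeeds with probability at least $p$ given any starting history.*

**Holding the target** After a successful attempt, the attacker switches to the zeroing attack:

$$\hat X_{i,t}=X_{i,t}\,\mathbb I(i\in S^*).\tag{3}$$

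Under Eq. (3) the target is tied with its supersets, so no regret bound keeps the learner on it. We show directly that the learner recovers slowly. Fix $\epsilon\in(0,1/11)$ and put $L=T^{10/11+\epsilon}$.

**Lemma 4.3.** *Suppose that an attempt of scale $n\ge T^{10/11}$ succeeds and Eq. (3) is used from then on. With conditional probability $1-O(T^{-\epsilon/4})$, at most $L$ of the remaining rounds have $S_t\neq S^*$.*

**The complete attack** Report 1 on all played arms during the first $n_0=\lceil T^{10/11}\rceil$ rounds. Then run attempts of scales $n_0,\Lambda n_0,\Lambda^2n_0,\dots$, using only those that end by round $L$. After the first success, use Eq. (3). Stop corrupting permanently if all attempts fail, or if the target is missed more than $L$ times under Eq. (3).

**Proposition 4.4.** *Suppose that C4 fails and the learner is HYBRID. There is $c>0$ such that, for large $T$ and every reward distribution on $[0,1]^m$, the complete attack always has $C(T)\le3mT^{10/11+\epsilon}$, and*

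$$\mathbb P\big(N_{S^*}(T)\ge T-2T^{10/11+\epsilon}\big)\ge1-O(T^{-c}).$$

*The constants depend only on $\mathcal S$, $\gamma$ and $\epsilon$.*

Together with Proposition 3.1, this gives the characterization: **a successful attack on HYBRID exists if and only if C4 fails.**

## 5 EXAMPLES

**Pairwise conflicts** Let $\mathcal S$ consist of the independent sets of a graph. A nonempty $D$ witnesses C4 exactly when it avoids $S^*$ and no edge leaves it. Hence a target can be forced on HYBRID if and only if it meets every connected component.

**Matchings** Applying this to a line graph shows that every nonempty matching of a connected graph can be forced. On $K_{N,N}$, condition C1 declares everything except the perfect matchings unattackable. Yet HYBRID can be confined to any single edge at sublinear cost. With equal positive means, it then earns a fraction $1/N+o(1)$ of the optimal expected reward.

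**Matroids** For forests, or for sets of at most $d$ arms, exactly the maximal superarms can be forced.

## 6 CONCLUSIONS

For HYBRID on downward-closed families with rewards in $[0,1]$, attackability is decided by percolation. Containment gives the same answer precisely on matroids. Thus logarithmic regret alone does not imply the impossibility result of ACB.

The attack does not apply to CUCB, or to a learner that discards non-maximal superarms in advance. Its guarantees are asymptotic, and our bound on the success probability $p$ is extremely small. We also leave open the worst-case cost exponent, which lies between $1/4$ and $10/11$.

## REFERENCES

- *Attacking Combinatorial Bandits: Beyond Bounded Rewards* (ACB). Manuscript.
- R. Balasubramanian, J. Li, P. Tadepalli, H. Wang, Q. Wu, H. Zhao. Adversarial attacks on combinatorial multi-armed bandits. ICML, 2024.
- B. Bollobás. Weakly $k$-saturated graphs. *Beiträge zur Graphentheorie*, 1968.
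- H. Bruhn, R. Diestel, M. Kriesell, R. Pendavingh, P. Wollan. Axioms for infinite matroids. *Advances in Mathematics*, 2013.
- Y. Deng, J. Schneider, B. Sivan. Strategizing against no-regret learners. NeurIPS, 2019.
- K.-S. Jun, L. Li, Y. Ma, X. Zhu. Adversarial attacks on stochastic bandits. NeurIPS, 2018.
- F. Liu, N. Shroff. Data poisoning attacks on stochastic bandits. ICML, 2019.
- Y. Ma, Z. Zhou. Adversarial attacks on adversarial bandits. ICLR, 2023.
- A. Rangi, L. Tran-Thanh, H. Xu, M. Franceschetti. Saving stochastic bandits from poisoning attacks via limited data verification. AAAI, 2022.
- *The Dynamics of Tsallis-INF in Stochastic Bandits: Characterizing Logarithmic Regret via a Markov Process Limit*. arXiv:2612.42828.
- Q. Zeng, M. Poon, X. Dai, Q. Zhang, J. Zuo. Beyond reward suppression: near-optimal offline attacks on warm-start bandits with bounded rewards. arXiv:2610.10000, 2026.
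- J. Zhan, Y. Han, Z. Zhang. Does 1/2-Tsallis-INF also work well for best-arm identification? arXiv:2608.15365, 2026.
- J. Zimmert, H. Luo, C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. ICML, 2019.

## A OMITTED PROOFS

We first collect properties of the learner. We have $0\le h\le2$. Since $\int_0^1(1+\ln u)^2du=1$, Cauchy–Schwarz applied to the entropy term gives

$$|h(u)-h(v)|\le2\sqrt{|u-v|}.\tag{4}$$

The derivative $h'(x)=\frac1{2\sqrt x}+\gamma+\gamma\ln(1-x)$ decreases strictly from $+\infty$ to $-\infty$. Since $P$ meets $(0,1)^m$, it follows that $x_t\in(0,1)^m$.

Define the strictly increasing function $q:\mathbb R\to(0,1)$ by $y+h'(q(y))=0$. For $y\ge0$, this equation gives $1-q(y)\le e^{-y}$.

Let

$$B(z,x)=h(x)+h'(x)(z-x)-h(z)=\frac{(\sqrt z-\sqrt x)^2}{2\sqrt x}+\gamma\Big[(1-z)\ln\frac{1-z}{1-x}+z-x\Big].$$

Both summands are nonnegative. First-order optimality of $x_t$ gives, for all $z\in P$,

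$$\langle x_t-z,y_t\rangle+H(x_t)-H(z)\ge\sum_iB(z_i,x_{i,t}).\tag{5}$$

We drop the index $t$ when the round is fixed.

**Lemma A.1.** *The following hold in every round.*

*(a) $x_i\le q(y_i)$. Equality holds if the learner gives positive probability to some $S\not\ni i$ with $S+i\in\mathcal S$.*

*(b) $1/x_i\le36m^2(1+\|y\|_\infty)^2$.*

*(c) Suppose that $I\in\mathcal S$ and $\eta>0$ satisfy $y(I)\ge y(S)+\eta$ for every superarm $S\ni e$. Then $x_e\le4m^2/\eta^2$.*

*Proof.* (a) Downward closure allows $x_i$ to be decreased within $P$, so $y_i+h'(x_i)\ge0$. In the stated case, moving probability from $S$ to $S+i$ also allows it to be increased.

(b) Use Eq. (5) with $z=\mathbf 1_{\{i\}}$. The left side is at most $m\|y\|_\infty+2m$. The right side is at least $B(1,x_i)\ge\frac1{2\sqrt{x_i}}-1$.

(c) Move all probability on superarms containing $e$ to $I$. The resulting $z\in P$ satisfies $\langle z-x,y\rangle\ge\eta x_e$ and $\|z-x\|_\infty\le x_e$. Optimality and Eq. (4) give $\eta x_e\le2m\sqrt{x_e}$. $\square$

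For a reference superarm $R$, define

$$F_t(G)=\max_{z\in P}\big\{\langle z-\mathbf 1_R,G\rangle+\sqrt t\,(H(z)-H(\mathbf 1_R))\big\}\ge0.$$

Write $\Phi_t=F_t(G_t)$ and $\Phi_t^-=F_t(G_{t-1})$.

**Lemma A.2.** *In every round,*

$$\sqrt t\sum_iB(\mathbb I(i\in R),x_i)\le\Phi^-_t\le\Phi_{t-1}+(\sqrt t-\sqrt{t-1})(H(x)-H(\mathbf 1_R))\le\Phi_{t-1}+\frac{2m}{\sqrt t}.\tag{6}$$

*If $\delta\in(0,1)$, $t\ge\max\{16,(\gamma\delta)^{-2}\}$ and $x_i\ge\delta$ for all $i\in R$, then*

$$\Phi_t\le\Phi_t^-+\langle x-\mathbf 1_R,g\rangle+\frac2{\sqrt t-2}\sum_{i\notin R}x_i^{3/2}g_i^2+\frac1{\gamma\delta^2\sqrt t}\sum_{i\in R}(1-x_i).\tag{7}$$

*Proof.* The first inequality of Eq. (6) is Eq. (5) at $z=\mathbf 1_R$. The second follows by using $x_t$ as a candidate in $F_{t-1}(G_{t-1})$. The third uses $0\le H\le2m$.

Put $a_i=g_i/\sqrt t$. By Eq. (5),

$$\Phi_t\le\Phi_t^-+\langle x-\mathbf 1_R,g\rangle+\sqrt t\sum_i\sup_{z\in[0,1]}\{(z-x_i)a_i-B(z,x_i)\}.$$

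For $i\notin R$, keep only the first summand of $B$ and maximize the resulting quadratic in $\sqrt z$. Since $a_i\le1/\sqrt t$, the supremum is at most

$$\frac{2x_i^{3/2}a_i^2}{1-2\sqrt{x_i}\,a_i}\le\frac{2x_i^{3/2}a_i^2}{1-2/\sqrt t}.$$

For $i\in R$, keep only the second summand. Since $|a_i|\le1/(\delta\sqrt t)\le\gamma$, the supremum is at most

$$\gamma(1-x_i)\big(e^{-a_i/\gamma}-1+a_i/\gamma\big)\le(1-x_i)a_i^2/\gamma.\qquad\square$$

### A.1 CONDITIONS

**Proof of Lemma 4.1.** Suppose that C4 fails. Then every nonempty $D\subseteq[m]\setminus S^*$ has an element $e$, and a superarm $I$ disjoint from $D$, with $I+e\notin\mathcal S$. Apply this to $D=[m]\setminus S^*$ to obtain $e_k$ and $I_k$. Remove $e_k$ from $D$ and repeat.

Conversely, given the list and a nonempty $D\subseteq[m]\setminus S^*$, take the largest $j$ with $e_j\in D$. Then $I_j$ avoids $D$ and $I_j+e_j\notin\mathcal S$, so $D$ does not witness C4. $\square$

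**Proof of Proposition 3.2.** In a matroid, if $S^*$ is not maximal, the complement of its span witnesses C4.

Conversely, suppose that every non-maximal superarm satisfies C4. Let $I$ be non-maximal, with witness $D$, and let $U$ be maximal. Then $U$ meets $D$, since otherwise it could be extended. Hence

$$I+e\in\mathcal S\quad\text{for some }e\in U\setminus I.\tag{8}$$

This is the matroid axiom (I3) of Bruhn et al. (2013). For completeness, we derive basis exchange from it.

Let $U,U'$ be maximal and $a\in U\setminus U'$. Applying Eq. (8) to $U\setminus\{a\}$ and $U'$ gives $b\in U'\setminus U$ with $(U\setminus\{a\})+b\in\mathcal S$. If this set were not maximal, applying Eq. (8) to it and $U$ would give $U+b\in\mathcal S$, a contradiction. Thus the maximal superarms are the bases of a matroid. $\square$

### A.2 ORACLE ATTACKS

For a nonempty $D\subseteq[m]$, call a round *$D$-free* if either $\sum_{e\in D}x_e\ge1/2$, or $x_e=q(y_e)$ for all $e\in D$.

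**Lemma A.3.** *Let $t_0\ge1$. Let $\sigma\ge t_0$ be a possibly infinite random round such that $\{\sigma=t\}$ is determined before round $t$. Suppose that all rounds in $[t_0,\sigma)$ are $D$-free. Then, for some $c_0=c_0(m,\gamma)>0$ and all $t\ge t_0^2$,*

$$\mathbb P(S_t\cap D\ne\varnothing)\ge c_0\big(\mathbb P(\sigma>t)-1/4\big).$$

*Proof.* Choose $K\ge0$ with $q(-K)\le1/(2m)$, and put $\theta=q(-K-2)$. Define

$$\varphi(z)=\begin{cases}0&z\le K,\\(z-K)^2/2&K\le z\le K+1,\\z-K-1/2&z\ge K+1,\end{cases}\qquad V_t=\sqrt t\,\min_{e\in D}\varphi(-y_{e,t}).$$

The function $\varphi$ is convex and nondecreasing, and its derivative is 1-Lipschitz. Since $\varphi(0)=0$, the map $s\mapsto s\varphi(z/s)$ is nonincreasing for $s>0$.

In a $D$-free round, some minimizer $e$ in $V_t$ satisfies $x_e\ge\theta$ or $y_e<-K-2$. Indeed, if $\sum_{e\in D}x_e\ge1/2$, take $e$ with $x_e\ge1/(2m)\ge\theta$. Lemma A.1(a) gives $y_e\ge-K$, so $e$ is a minimizer. Otherwise $x_e=q(y_e)$ throughout $D$, and any minimizer works.

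For this $e$, put $\zeta=\mathbb I(e\in S_t)/x_e-1$. Then $\zeta\ge-1$, $\mathbb E_t\zeta=0$ and $\mathbb E_t\zeta^2\le1/x_e$. Reports are nonnegative, so $-g_e\le\zeta$. Therefore

$$V_{t+1}\le\sqrt t\,\varphi(-y_e+\zeta/\sqrt t).$$

If $y_e<-K-2$, the argument stays in the linear part of $\varphi$, and $\mathbb E_tV_{t+1}\le V_t$. If $x_e\ge\theta$, smoothness gives $\mathbb E_tV_{t+1}\le V_t+1/(2\theta\sqrt t)$.

For every arm and round, $G_{e,s}\le s$ and $\mathbb EG_{e,s}\ge0$. Hence the negative part of $G_{e,s}$ has mean at most $s$. Since $\varphi(z)\le\max\{z,0\}$, we get $\mathbb EV_{t_0}\le t_0$. Summing the increments gives

$$\mathbb EV_{t\wedge\sigma}\le t_0+\sqrt t/\theta\le(1+1/\theta)\sqrt t.$$

By Markov's inequality, with probability at least $\mathbb P(\sigma>t)-1/4$ we have both $\sigma>t$ and $\max_{e\in D}y_{e,t}\ge-K-5-4/\theta$. On this event round $t$ is $D$-free, so some $e\in D$ has $x_{e,t}\ge c_0:=q(-K-5-4/\theta)$. $\square$

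**Proof of Proposition 3.1.** Let $D$ witness C4. If $\sum_{e\in D}x_e<1/2$, the learner gives positive probability to a superarm disjoint from $D$. Lemma A.1(a) then gives $x_e=q(y_e)$ for all $e\in D$. Thus every round is $D$-free. Lemma A.3 with $t_0=1$ and $\sigma=\infty$ yields $\mathbb P(S_t\ne S^*)\ge3c_0/4$. $\square$

**Proof of Proposition 3.3.** We show that arm 3 must take the lead at a late time, and that displacing it afterwards is expensive.

*Step 1: the decoy is necessary.* Let $t_0=\lceil\sqrt T/4\rceil$, and let $\sigma$ be the first $t\ge t_0$ with $x_{3,t}\ge1/2$. If $t_0\le t<\sigma$ and $x_2<1/2$, the learner plays a subset of $\{1\}$ with positive probability. By Lemma A.1(a), all rounds in $[t_0,\sigma)$ are therefore $\{2\}$-free.

If $\mathbb P(\sigma>T/2)\ge1/3$, Lemma A.3 gives $\mathbb P(S_t\neq S^*)\ge c_0/12$ throughout $[T/4,T/2]$, and we are done. So assume that $E=\{\sigma\le T/2\}$ has probability at least $2/3$.

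*Step 2: the potential starts small.* Take $R=\{3\}$. In round $\sigma$, write $x=x_3\mathbf 1_R+(1-x_3)z$ with $z\in P$. Comparing $x$ with $z$ and using $0\le H\le6$ gives $x_3\langle z-\mathbf 1_R,y\rangle\le6$. Since $x_3\ge1/2$, it follows that $\langle x-\mathbf 1_R,y\rangle\le6$. Thus $\Phi_\sigma^-\le12\sqrt\sigma$.

*Step 3: raising it is costly.* Put $\delta=10^{-4}$, and let $\sigma'$ be the first $t>\sigma$ with $x_{3,t}<\delta$. Consider $\sigma\le t<\sigma'$ and write $u=1-x_3$, so that $x_1,x_2\le u$.

The uncorrupted part of $\langle x-\mathbf 1_R,g\rangle$ has mean $\langle x-\mathbf 1_R,\boldsymbol\mu\rangle\le-u/2$. The corruption contributes $A_{S_t}$ if $S_t\subseteq\{1,2\}$, and $-uA_{S_t}/x_3$ if $S_t=\{3\}$. In both cases this is at most $|A_{S_t}|/\delta$.

Also $\mathbb E_tg_i^2\le2/x_i$, and Eq. (4) gives $H(x)-H(\mathbf 1_R)\le6\sqrt u$. Lemma A.2 now yields

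$$\mathbb E_t\Phi_t-\Phi_{t-1}\le-\frac u2+O\big(\sqrt{u/t}\big)+\frac{\mathbb E_t|A_{S_t}|}\delta\le O(1/t)+\frac{\mathbb E_t|A_{S_t}|}\delta.$$

For $t=\sigma$, the same bound holds with $\Phi^-_\sigma$ in place of $\Phi_{t-1}$. Sum up to the stopping time $\nu=\min\{\sigma'-1,T\}$. Using $\sqrt\sigma\ge T^{1/4}/2$, we obtain

$$\mathbb E\big[\mathbb I(E)\,\Phi_\nu/\sqrt\sigma\big]\le12+\frac{O(\log T)+\mathbb E[C(T)]/\delta}{T^{1/4}/2}\le16.$$

If $\sigma'\le T$, then Eq. (6) gives

$$\Phi_\nu\ge\sqrt{\sigma'}\Big(\frac1{2\sqrt\delta}-1\Big)-\frac6{\sqrt{\sigma'}}\ge48\sqrt\sigma.$$

By Markov's inequality, $\mathbb P(E,\ \sigma'\le T)\le1/3$. So with probability at least $1/3$ we have $x_{3,t}\ge\delta$ throughout $[T/2,T]$. The expected number of non-target rounds is then at least $\delta T/6$. $\square$

### A.3 REALISTIC ATTACKS

**Proof of Lemma 4.2.** Condition on the first $n$ rounds. We construct a measure $\mathbb Q$ under which the estimates are likely to track the path, and whose density with respect to $\mathbb P$ has bounded second moment.

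*Step 1: deterministic bounds.* Put $J=2n/\lambda\le n$ and $b_{i,t}=\min\{1/x_{i,t},J\}$. Let $\Delta_t=G_t-r_t$, so that $\Delta_n=0$. By Eqs. (1) and (2),

$$g_{i,t}=1-b_{i,t}\,\mathbb I(\Delta_{i,t-1}>0)\,\mathbb I(i\in S_t).$$

An estimate decreases only when it exceeds $r_{i,t-1}\ge-n$, and then by at most $n$. Hence $-2n\le G_{i,t}\le\Lambda n$ throughout the attempt. Since $\Lambda\ge3$, this proves the first claim. By Lemma A.1(b), it also gives $1/x_{i,t}\le144m^2\Lambda^2n$.

*Step 2: change of measure.* For $n>m\lambda$, let $\mathbb Q$ have density $\prod_{t=n+1}^{\Lambda n}\ell_t$, where

$$\ell_t=1+\frac\lambda n\sum_{l=1}^m\Big(\frac{\mathbb I(l\in S_t)}{x_{l,t}}-1\Big).$$

We have $\ell_t>0$, $\mathbb E_t\ell_t=1$, and

$$\mathbb E_t\ell_t^2\le1+\frac{\lambda^2m}{n^2}\sum_l\frac1{x_{l,t}}\le1+\frac{144m^4\Lambda^2\lambda^2}n.$$

By Cauchy–Schwarz, every event $E$ determined by the attempt satisfies

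$$\mathbb P(E)\ge\mathbb Q(E)^2\exp(-144m^4\Lambda^3\lambda^2).\tag{9}$$

Under $\mathbb Q$, the conditional probability of playing arm $i$ is

$$\pi_i=\Big(1-\frac{m\lambda}n\Big)x_i+\frac\lambda n\sum_l\mathbb P_t(i\in S_t\mid l\in S_t).$$

The last sum lies in $[1,m]$. Consequently,

$$b_i\pi_i\ge1-\frac{m\lambda}n,\qquad b_i\pi_i\ge2\ \text{ if }b_i=J,\qquad b_i^2\pi_i\le J(1+2m)\le\frac{6mn}\lambda.\tag{10}$$

*Step 3: an arm being lowered is rarely played.* Let $\sigma$ be the first $t$ with $\|\Delta_t\|_\infty>n/(4m)$, and consider a round $n<t\le\sigma\wedge\Lambda n$. The increment $v_i=r_{i,t}-r_{i,t-1}$ lies in $[-1,1]$. It is negative only when $i=e_j$ and the path is in move 2 of stage $j$.

Every superarm $S\ni e_j$ misses an arm of $I_j$, because $\mathcal S$ is downward closed and $I_j+e_j\notin\mathcal S$. During that move, therefore,

$$w(S)\le w(I_j)-M^j+mM^{j-1}\le w(I_j)-1.$$

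Since $\|\Delta_{t-1}\|_\infty\le n/(4m)$, it follows that $G_{t-1}(I_j)-G_{t-1}(S)\ge n/2$. Lemma A.1(c) with $\eta=n/(2\sqrt t)$ gives $x_{e_j}\le16m^2\Lambda/n\le1/J$. Thus $v_i<0$ implies $b_i=J$.

*Step 4: tracking.* In the same round, let $\xi=g_i-v_i$ be the increment of $\Delta_i$. There are three cases.

- If $\Delta_{i,t-1}\le0$, then $\xi\in[0,2]$.
- If $\Delta_{i,t-1}>0$ and $v_i\ge0$, then $\mathbb E_t^{\mathbb Q}\xi\le m\lambda/n$ by Eq. (10).
- If $\Delta_{i,t-1}>0$ and $v_i<0$, then $\mathbb E_t^{\mathbb Q}\xi\le0$ by Step 3 and Eq. (10).

In all cases, $2\Delta_{i,t-1}\mathbb E_t^{\mathbb Q}\xi\le\lambda/2$ and $\mathbb E_t^{\mathbb Q}\xi^2\le4+6mn/\lambda$. For large $n$, the expected increment of $\Delta_i^2$ is thus at most $7mn/\lambda$. Summing over arms and rounds gives

$$\mathbb E^{\mathbb Q}\|\Delta_{\sigma\wedge\Lambda n}\|_2^2\le\frac{7m^2\Lambda n^2}\lambda,\qquad\text{so}\qquad\mathbb Q(\sigma\le\Lambda n)\le\frac{112m^4\Lambda}\lambda=\frac12.$$

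If $\sigma>\Lambda n$, the attempt succeeds. By Eq. (9), we may take $p=\frac14\exp(-144m^4\Lambda^3\lambda^2)$. $\square$

**Proof of Lemma 4.3.** Condition on the history through round $\tau=\Lambda n$. Take $R=S^*$ and define

$$Y_t=1+\Phi_t,\qquad Z_t=(\tau/t)^{5+\epsilon}\,Y_t.$$

Success of the attempt and Eq. (4) give

$$\Phi_\tau\le m\max_{s\ge0}\{-ns/2+2\sqrt{\tau s}\}=2m\Lambda.$$

Let $\sigma$ be the first $t\ge\tau$ at which $Z_t>T^{\epsilon/4}$, or $G_{i,t}<n/4$ for some $i\in S^*$. Consider a round $\tau<t\le\sigma\wedge T$. All $o(1)$ terms below are uniform over such rounds as $T\to\infty$.

*Step 1: the learner stays close to the target.* Put $\rho=T^{-2}+\sum_{e\notin S^*}\sqrt{x_e}$. Since $B(0,x)\ge\sqrt x/2$, Eq. (6) gives, for large $T$,

$$\rho\le\frac{2Y_{t-1}}{\sqrt t}\le\frac{2T^{\epsilon/4}(t/\tau)^{5+\epsilon}}{\sqrt t}\le2T^{-1/22+15\epsilon/44}=o(1).\tag{11}$$

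We claim that $1-x_i\le\rho^2$ for every $i\in S^*$. If the learner gives positive probability to a subset of $S^*\setminus\{i\}$, then Lemma A.1(a) and $y_i\ge n/(4\sqrt T)$ give $1-x_i\le e^{-y_i}\le T^{-4}$. Otherwise, omitting $i$ entails playing a non-target arm, so $1-x_i\le\sum_{e\notin S^*}x_e$. Either bound proves the claim. In particular,

$$\mathbb P_t(S_t\ne S^*)\le(m+1)\rho^2.\tag{12}$$

*Step 2: the potential grows slowly.* We use $-(1-x)\ln(1-x)\le x$ for arms outside $S^*$, and $u\ln(1/u)\le2u^{3/4}$ with $u=1-x_i$ for arms in $S^*$. This gives

$$H(x)-H(\mathbf 1_{S^*})\le\rho+\rho^2+2m\rho^{3/2}=(1+o(1))\rho.$$

Under Eq. (3), we have $\mathbb E_tg_i=\mu_i\ge0$ for $i\in S^*$. For $e\notin S^*$, we have $\mathbb E_tg_e=0$ and $\mathbb E_tg_e^2\le1/x_e$. In particular, $\mathbb E_t\langle x-\mathbf 1_{S^*},g\rangle\le0$.

Apply Lemma A.2 with $\delta=1/2$, followed by the first inequality of Eq. (11):

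$$\mathbb E_tY_t\le Y_{t-1}+\Big(\frac12+2+o(1)\Big)\frac\rho{\sqrt t}\le\Big(1+\frac{5+\epsilon}t\Big)Y_{t-1}\le\Big(\frac t{t-1}\Big)^{5+\epsilon}Y_{t-1}.$$

Thus $Z_{t\wedge\sigma}$ is a nonnegative supermartingale for $\tau\le t\le T$.

*Step 3: conclusion.* Up to $\sigma$, each $G_{i,t}$ with $i\in S^*$ is a submartingale. It starts at or above $n/2$, and its increments lie in $[-1,1]$ because $x_i\ge1/2$. Ville's inequality for $Z$ and the maximal Azuma inequality for these estimates give

$$\mathbb P(\sigma\le T)\le(1+2m\Lambda)T^{-\epsilon/4}+m\exp\big(-n^2/(32T)\big)=O(T^{-\epsilon/4}).$$

By Eqs. (11) and (12), the expected number of non-target rounds in $(\tau,\sigma\wedge T]$ is at most $4(m+1)T^{10/11+15\epsilon/22}$. By Markov's inequality, this number exceeds $L$ with probability $O(T^{-7\epsilon/22})$. A union bound completes the proof. $\square$

**Proof of Proposition 4.4.** Each round costs at most $m$. At most $L$ rounds are corrupted before the holding phase. In that phase target rounds are free, and at most $L+1$ other rounds are corrupted. Hence $C(T)\le3mL$.

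All coordinates of $G_{n_0}$ equal $n_0$, so the first attempt can start. By Lemma 4.2, each attempt leaves a valid starting state for the next. At least $\epsilon\ln T/\ln\Lambda-2$ attempts end by round $L$, and each succeeds with conditional probability at least $p$. They all fail with probability $O(T^{-p\epsilon/\ln\Lambda})$.

After a success, Lemma 4.3 shows that with probability $1-O(T^{-\epsilon/4})$ there are at most $L$ further non-target rounds. On this event the attacker's stopping rule is never triggered, and $N_{S^*}(T)\ge T-2L$. The claim follows with $c=\min\{\epsilon/4,\ p\epsilon/\ln\Lambda\}$. $\square$
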